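\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[parfill]{parskip}
\usepackage[ruled,noend,noline]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\pparagraph}{\noindent\textbf}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{How Good Are Swap Inescapable Minima?\\ Treewidth and the Locality Gap of Best Subset Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hazimeh and Mazumder arranged the local minima of $L_0$-regularized least squares in a hierarchy, whose upper levels are the partial and full swap inescapable minima, PSI$(k)$ and FSI$(k)$. We ask for which designs a fixed level certifies near-optimality, whatever the dimension and however strong the correlations. The answer is governed by the dependency graph of the features, i.e., the sparsity pattern of the inverse Gram matrix. At treewidth $\tau$ and $k\ge 15\tau$, the worst FSI$(k)$ minimum exceeds the optimum by a factor $1+\Theta(\tau/k)$. On every family of graphs with unbounded treewidth, the factor is infinite for every $k$. The reason is that designs whose dependency graph is a planar grid can imitate all designs, up to a factor of two in sparsity. Consequently, on each minor-closed family of dependency graphs, either swapping is a polynomial-time approximation scheme or every constant-factor approximation is NP-hard. A third behavior appears for walk-summable designs on arbitrary graphs: the worst-case factor is infinite for $k=1$ and exactly $(3+\sqrt5)/2$ for every $k\ge2$. Partial swaps give no bounded factor at any level, even with two features.
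\end{abstract}

\section{Introduction}
Sparse linear models are a standard tool for data with many features, and best subset selection is the most direct way to fit one. Given a response $y\in\R^n$ and a design $X\in\R^{n\times p}$, we consider its penalized form
\begin{equation}\label{eq:main}
\min_{\beta\in\R^p}\ F(\beta):=\tfrac12\|y-X\beta\|^2+\lambda_2\|\beta\|^2+\lambda_0\|\beta\|_0 ,
\end{equation}
where $\lambda_0>0$ and $\lambda_2\ge0$. Sparse regression is NP-hard, even approximately \cite{natarajan,fkt}, so large instances are often handled by local search. Hazimeh and Mazumder \cite{hm} organized the resulting solutions into a hierarchy. At level $k$, a solution cannot be improved by exchanging up to $k$ features and then refitting either the new coefficients (PSI$(k)$) or all of them (FSI$(k)$). In their experiments, small swaps help most when the features are strongly correlated.

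That work does not bound the objective value at any level. Existing guarantees for local search deteriorate with the condition number, so they say little where swaps appear most useful. We therefore ask:
\begin{quote}
\emph{For which patterns of dependence among the features does a fixed level of the hierarchy guarantee a nearly optimal objective, regardless of $p$ and of the strength of the correlations?}
\end{quote}
We answer this for every family of dependency graphs. For minor-closed families, we also show that when the hierarchy fails, so does every polynomial-time algorithm, unless $\mathrm P=\mathrm{NP}$.

\pparagraph{Current Landscape and Related Work:} Optimality conditions based on swaps were studied in \cite{beck}, and conditions based on blocks of $k$ coordinates in \cite{yuan}. Work on guarantees falls into three groups.
\begin{itemize}[leftmargin=*]
\item \textbf{Spectral Assumptions}: Greedy and exchange methods have guarantees in terms of sparse eigenvalues or the submodularity ratio \cite{dk11,fujii,as}. Conditional hardness results concerning the dependence on the condition number appear in \cite{lmw}. Our bounds involve no such quantity.
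\item \textbf{Structured Gram Matrices}: Exact algorithms exist when the Gram matrix itself has the sparsity pattern of a tree \cite{dk08,bfgk}, and when its inverse is tridiagonal \cite{lga}. For inverses of bounded treewidth, \cite{ms} approximates a different objective, the total conditional variance, in time that depends on the condition number.
\item \textbf{Graphical Models for the Features}: The closest work is by Kelner, Koehler, Meka and Rohatgi \cite{kkmr}. They show that a preconditioned Lasso, given a dependency graph of small treewidth, has nearly optimal prediction error, and that every graph of large treewidth supports a distribution on which all preconditioners fail. They do not approximate the best subset objective, and their lower bound concerns one family of algorithms. Walk-summable models were introduced in \cite{mjw}. In \cite{kkmm} they are learned without condition number bounds, and a regression guarantee is given when the features and the response are jointly walk-summable.
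\end{itemize}
From \cite{kkmr} we borrow two ideas: block elimination along a tree decomposition, and the transfer of a construction from a grid to other graphs through minors. Analyzing local search by cutting the union of two solutions along separators follows \cite{mr,chp}. The term \emph{locality gap} is used as in \cite{arya}.

\pparagraph{Contributions:} Table~\ref{tab:main} collects the results.
\begin{enumerate}[leftmargin=*]
\item For treewidth $\tau$, we show that the FSI$(k)$ gap tends to one at the rate $\Theta(\tau/k)$. The upper bound extends to sparse solutions of sampled designs with $p\gg n$ (Section~\ref{sec:tw}).
\item We show that any design can be imitated by one whose dependency graph is a grid. Hence, for any family of graphs, the limit of the gap as $k\to\infty$ is either $1$ or $\infty$, and treewidth decides which (Section~\ref{sec:grid}).
\item We compute the gap of every level exactly for walk-summable designs (Section~\ref{sec:ws}).
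\item We derive an approximation scheme for bounded treewidth, to our knowledge the first for Problem~\eqref{eq:main}, and hardness results for the other two cases (Section~\ref{sec:alg}).
\end{enumerate}

\begin{table}[h]
\centering\small
\begin{tabular}{lccl}
\toprule
\textbf{Designs} & \textbf{PSI$(k)$ gap} & \textbf{FSI$(k)$ gap} & \textbf{Factor in polynomial time}\\
\midrule
Treewidth at most $\tau$, $\tau\ge1$ & $\infty$ & $1+\Theta(\tau/k)$, $k\ge15\tau$ & $1+\varepsilon$\\
Walk-summable & $\infty$ & $(3+\sqrt5)/2$, $k\ge2$ & a constant, but not $1+\varepsilon$\\
Unbounded treewidth & $\infty$ & $\infty$ & no constant (if minor-closed)\\
\bottomrule
\end{tabular}
\caption{Summary of results. The negative entries in the last column assume $\mathrm P\neq\mathrm{NP}$.}\label{tab:main}
\end{table}

\subsection{Notation}
Appending the rows $\sqrt{2\lambda_2}\,I$ to $X$ and zeros to $y$ absorbs the ridge term. We therefore take $\lambda_2=0$; if $\lambda_2>0$, all assumptions refer to the augmented matrix. The problem is then invariant under rescaling of the columns, so we do not normalize them.

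Let $[p]=\{1,\dots,p\}$ and $\Lambda=2\lambda_0$. We write $X_S$ for the columns indexed by $S$, $e_i$ for the standard basis vectors, and $\triangle$ for symmetric difference. For $S\subseteq[p]$, put
\[
R(S)=\min_{\Supp(\beta)\subseteq S}\|y-X\beta\|^2,\qquad V(S)=\|y\|^2-R(S),\qquad \Phi(S)=R(S)+\Lambda|S| .
\]
Then $2F(\beta)\ge\Phi(\Supp(\beta))$ and $2\min F=\min\Phi$. All proofs are in the appendix.

\section{Classes of Minima and Their Locality Gaps}\label{sec:defs}
\subsection{Swap Inescapable Minima}
\begin{definition}[\cite{hm}]
Let $\hat\beta$ have support $S$ and be a least squares fit on $S$. Let $S_1\subseteq S$ and $S_2\subseteq S^c$ range over sets of size at most $k$.
\begin{itemize}[leftmargin=*]
\item $\hat\beta$ is a PSI$(k)$ minimum if $F(\hat\beta)\le F(\beta)$ whenever $\beta$ vanishes on $S_1$ and agrees with $\hat\beta$ outside $S_1\cup S_2$.
\item $\hat\beta$ is an FSI$(k)$ minimum if $F(\hat\beta)\le F(\beta)$ whenever $\Supp(\beta)\subseteq(S\setminus S_1)\cup S_2$.
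\end{itemize}
\end{definition}

\begin{definition}[Locality Gap]
The FSI$(k)$ gap of a class of designs is the supremum of $F(\hat\beta)/\min F$ over all $X$ in the class, all $y\ne0$ and $\lambda_0>0$, and all FSI$(k)$ minima $\hat\beta$. The PSI$(k)$ gap is defined in the same way.
\end{definition}

An FSI$(k)$ move may discard more than $k$ features, because refitted coefficients can be zero. Our lower bounds allow for such moves. Our upper bounds need only the following weaker property.

\begin{definition}[Stable Set]
Let $\delta\in[0,1)$. A set $S$ is $(k,\delta)$-stable if $\Phi(S')\ge\Phi(S)-\delta\Lambda$ for all $S'$ with $|S\triangle S'|\le k$.
\end{definition}
If $\hat\beta$ is an FSI$(k)$ minimum with support $S$, then $S$ is $(k,0)$-stable and $2F(\hat\beta)=\Phi(S)$.

\subsection{Dependency Graphs}
\begin{definition}[Dependency Graph]
The dependency graph of a positive definite matrix $\Sigma$ joins $i\neq j$ when $(\Sigma^{-1})_{ij}\neq0$. The dependency graph of a design with independent columns is that of $X^TX$. The gap of a family of graphs is the gap of the designs whose dependency graph is a subgraph of some member of the family.
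\end{definition}
For Gaussian features with covariance $\Sigma$, this is the conditional independence graph. For example, the exponential correlation matrix $\Sigma_{ij}=\rho^{|i-j|}$ used in \cite{hm} gives a path for every $\rho\in(0,1)$. A sparse dependency graph places no bound on the correlations.

A \emph{tree decomposition} of a graph is a tree whose nodes carry sets of vertices, called bags. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The \emph{treewidth} is the least $\tau$ for which there is a decomposition with bags of size at most $\tau+1$.

\subsection{Partial Swaps and Single Swaps}
A single edge already defeats much of the hierarchy.

\begin{lemma}\label{lem:psi}
For designs with two columns, the FSI$(1)$ gap is infinite, and the PSI$(k)$ gap is infinite for every $k$.
\end{lemma}

\begin{remark}
It is stated in \cite{hm} that both classes reduce to the global minimizers for large $k$. This is true of FSI$(k)$, but Lemma~\ref{lem:psi} shows that it fails for PSI$(k)$. A partial swap can never adjust a coefficient that stays in the model.
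\end{remark}
The weaker classes in \cite{hm} contain the PSI$(k)$ minima, so their gaps are infinite too. Only FSI$(k)$ with $k\ge2$ remains.

\section{Designs with Bounded Treewidth}\label{sec:tw}
Throughout, $\tau\ge1$ and $\omega=\tau+1$.

\begin{theorem}\label{thm:tw}
The FSI$(k)$ gap of the graphs of treewidth at most $\tau$ is
\begin{enumerate}
\item at most $1+\dfrac{8\omega}{k-7\omega}$ if $k>7\omega$;
\item at least $1+\dfrac{\tau}{k-\tau}$ if $k>\tau$, and infinite if $k\le\tau$.
\end{enumerate}
\end{theorem}

For the upper bound, we split the step from a local to a global minimizer into many small steps. Splitting it by coordinates does not work, because correlated columns cancel and the pieces can be far longer than their sum. The next lemma makes the pieces exactly orthogonal by letting them share a few extra coordinates, which need not belong to either solution.

\begin{lemma}\label{lem:split}
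Let $\Sigma\succ0$ have a dependency graph of treewidth at most $\tau$. Let $k>3\omega$ and $M\subseteq[p]$. There are an integer $c\le\min\{1,2/(k-3\omega)\}\,|M|$ and sets $\partial_t\subseteq W_t\subseteq[p]$, for $t=0,\dots,c$, with the following properties.
\begin{enumerate}
\item The sets $W_t$ cover $M$ and have size at most $k$. Also, $W_t\cap W_{t'}\subseteq\partial_t$ for $t\ne t'$, and $\sum_t|\partial_t|\le2\omega c$.
\item Every $\Delta$ supported in $M$ is a sum $\sum_t\Delta_t$ with $\Supp(\Delta_t)\subseteq W_t$ and $\Delta_t^T\Sigma\Delta_{t'}=0$ for $t\ne t'$.
\end{enumerate}
\end{lemma}
With $\Sigma=X^TX$, the changes in the squared loss along the small steps add up exactly. The only error is the $L_0$ penalty paid on the sets $\partial_t$.

\subsection{High-dimensional Designs}
The inverse of a sample Gram matrix has no exact zeros, and it does not exist when $p>n$. The argument survives if $X^TX$ is close to a structured matrix on sparse vectors.

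\begin{theorem}\label{thm:robust}
Let $\Sigma$ and $k$ be as in Lemma~\ref{lem:split}, and let $m\ge k$. Suppose that
\begin{equation}\label{eq:close}
v^T\Sigma v\le\|Xv\|^2\le\kappa\,v^T\Sigma v\qquad\text{whenever }\|v\|_0\le m,
\end{equation}
and that $\theta:=\max\{4\omega/(k-3\omega)+2\delta,\ 2(\kappa-1)\}<1$. If $S$ is $(k,\delta)$-stable and $|S\cup T|\le m$, then
\[
\Phi(S)\le\frac{1+\theta}{1-\theta}\,\Phi(T).
\]
\end{theorem}
Here $\kappa$ measures the relative error between $X^TX$ and $\Sigma$. It is unrelated to the condition number of either matrix.

\begin{corollary}\label{cor:gauss}
There are absolute constants $C_1,C_2>0$ for which the following holds. Let the rows of $X$ be independent $N(0,\Sigma)$ vectors, with $\Sigma$ as in Lemma~\ref{lem:split}. Let $\varepsilon\in(0,1]$, $k\ge15\omega/\varepsilon$ and $n\ge C_1\varepsilon^{-2}(s+k)\log(ep)$. With probability at least $1-2e^{-C_2\varepsilon^2n}$, simultaneously for all $y$ and $\lambda_0$, every FSI$(k)$ minimum with $\|\hat\beta\|_0\le s$ satisfies
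\[
F(\hat\beta)\le(1+\varepsilon)\min_{\|\beta\|_0\le s}F(\beta).
\]
\end{corollary}
No model for $y$ is assumed. For exponential correlation, neither the level $k$ nor the sample size depends on $\rho$.

\section{Designs with Unbounded Treewidth}\label{sec:grid}
Many local search algorithms are approximation schemes on planar graphs, so one might expect Theorem~\ref{thm:tw} to extend to them. In fact, planar dependency graphs are essentially as hard as arbitrary ones. In statements about computation, an instance is given by the rational data $X^TX$, $X^Ty$, $\|y\|^2$ and $\lambda_0$, which determine $F$.

\begin{theorem}\label{thm:univ}
Let $(X,y)$ have $m$ independent columns, let $\varepsilon\in(0,1)$, and let the graph $G$ contain the $(2m+2)\times(2m+2)$ grid as a minor. There is a pair $(X',y')$ with $\|y'\|=\|y\|$, whose dependency graph is a subgraph of $G$ and whose residual function $R'$ has the following properties.
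\begin{enumerate}
\item For every $S$ there is an $S'$ with $|S'|=|S|$ and $R'(S')\le R(S)+\varepsilon\|y\|^2$.
\item For every $S'$ there is an $S$ with $|S|\le2|S'|$ and $R(S)\le R'(S')$.
\end{enumerate}
For rational data, the new instance is computable in polynomial time from the old one and a model of the minor.
\end{theorem}

The new columns approximate the old columns and their pairwise differences. The linear relations among these differences can be drawn in the plane. Moreover, every quadratic form is a weighted sum of squared variables and squared differences, so the original inverse Gram matrix can be stored on the diagonal, where it creates no edges.

Together with Theorem~\ref{thm:tw}, this answers our question for every family of graphs.

\begin{theorem}\label{thm:dich}
If $G$ contains the $(4k+4)\times(4k+4)$ grid as a minor, then the FSI$(k)$ gap of $\{G\}$ is infinite. Consequently, for any nonempty family of graphs, exactly one of the following holds:
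\begin{enumerate}
\item The treewidth is bounded, and the FSI$(k)$ gap is $1+O(1/k)$ as $k\to\infty$.
\item The treewidth is unbounded, and the FSI$(k)$ gap is infinite for every $k$.
\end{enumerate}
\end{theorem}

\begin{remark}
A planar graph with no $g\times g$ grid minor has treewidth at most $6g-5$ \cite{rst}. Thus each individual planar graph of treewidth $\tau$ has an infinite gap when $24k+20\le\tau$, and a gap of at most $2$ when $k\ge15(\tau+1)$. The first useful level is the treewidth, up to absolute constants.
\end{remark}

\section{Walk-summable Designs}\label{sec:ws}
We now allow any graph and restrict the entries instead.

\begin{definition}[Walk-summable Design]
A design with independent columns is walk-summable if, after rescaling the columns, $\Theta=(X^TX)^{-1}$ satisfies $\Theta_{ii}\ge\sum_{j\ne i}|\Theta_{ij}|$ for all $i$.
\end{definition}

This is the non-strict form of the condition in \cite{mjw}. It holds for \emph{attractive} designs, meaning those with $\Theta_{ij}\le0$ for all $i\ne j$ (see \cite{kkmm}). The exponential and constant correlation matrices in \cite{hm} are both attractive. Adding a ridge term preserves this property, because
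\[
(X^TX+\gamma I)^{-1}=\gamma^{-1}I-\gamma^{-2}(\Theta+\gamma^{-1}I)^{-1}
\]
and the last inverse is entrywise nonnegative.

\begin{theorem}\label{thm:ws}
Let $\varphi=(1+\sqrt5)/2$. For every $k\ge2$, the FSI$(k)$ gap of the walk-summable designs equals $\varphi^2=(3+\sqrt5)/2$. The same holds for the attractive designs. Moreover, on a walk-summable design every $(2,\delta)$-stable set satisfies $(1-\delta)\Phi(S)\le\varphi^2\min\Phi$.
\end{theorem}

So the gap falls from infinity to about $2.618$ between levels one and two, and never improves after that. The upper bound uses three kinds of moves: adding at most two features, deleting one, and exchanging one for one. The same constant is the price of anarchy of weighted linear congestion games \cite{aae}, and it enters here through a similar quadratic inequality.

\section{Algorithms and Hardness}\label{sec:alg}
Reaching an exact FSI$(k)$ minimum may take many swaps. As is usual in local search \cite{arya}, Algorithm~\ref{alg:swap} accepts only moves that make definite progress. It uses neither the dependency graph nor a tree decomposition.

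\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{Swap size $k$, tolerance $\delta\in(0,1)$}
$S\gets[p]$\;
\While{some $S'$ with $|S\triangle S'|\le k$ has $\Phi(S')<\Phi(S)-\delta\Lambda$}{$S\gets S'$\;}
\Return the least squares fit on $S$
\caption{Swaps with a Tolerance}\label{alg:swap}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg:swap} stops after at most $p/\delta$ moves. Moreover, for rational $\varepsilon\in(0,1]$:
\begin{enumerate}
\item At treewidth $\tau$, with $k=\lceil27\omega/\varepsilon\rceil$ and $\delta=\varepsilon/12$, it returns a $(1+\varepsilon)$-approximation after $p^{O(\tau/\varepsilon)}$ least squares fits.
\item On walk-summable designs, with $k=2$, it returns a $\varphi^2/(1-\delta)$-approximation. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time approximation scheme, even for attractive designs.
\item On every minor-closed family of dependency graphs with unbounded treewidth, it is NP-hard to approximate Problem~\eqref{eq:main} within any constant factor.
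\end{enumerate}
\end{theorem}

\section{Conclusion}
We measured the quality of the minima in the hierarchy of \cite{hm} without any bound on the correlations. Full swaps approach the optimum uniformly over a family of dependency graphs exactly when its treewidth is bounded. Among minor-closed families, these are also the only ones on which constant-factor approximation is tractable, unless $\mathrm P=\mathrm{NP}$. On walk-summable designs the second level has gap exactly $(3+\sqrt5)/2$, as does every higher level. Partial swaps never give a bounded gap.

We have not determined the constant in the rate $\Theta(\tau/k)$, nor the first level between $\tau+1$ and $7\tau+8$ at which the gap is finite. Our proofs use the quadratic form of the loss and do not cover an additional $L_1$ penalty.

\appendix
\section{Appendix: Proofs and Technical Details}
We will use repeatedly that $\hat\beta=0$ is an FSI$(k)$ minimum if $V(S)\le\Lambda|S|$ for all $S$ with $|S|\le k$.

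\subsection{Proof of Lemma~\ref{lem:psi}}
\begin{proof}
Let $X_1,X_2\in\R^2$ be unit vectors with inner product $\rho\in(0,1)$. Any $y$ can be fitted exactly, so $\min\Phi\le2\Lambda$.

For FSI$(1)$, take $y=X_1-X_2$ and $\Lambda=(1-\rho)^2$. Then $V(\{1\})=V(\{2\})=\Lambda$, so $0$ is an FSI$(1)$ minimum. Its ratio to the optimum is at least $\|y\|^2/(2\Lambda)=1/(1-\rho)$.

For PSI$(k)$, take $\Lambda=1$ and $y=-2X_1+r$, where $\langle r,X_1\rangle=0$ and $\langle r,X_2\rangle=1/2$. Then $\|r\|^2=1/(4(1-\rho^2))$. The vector $\hat\beta=(-2,0)$ is the least squares fit on $\{1\}$, and $2F(\hat\beta)=\|r\|^2+1$. The other vectors reachable by partial swaps are $(0,0)$, $(-2,t)$ and $(0,t)$ with $t\ne0$. Their values of $2F$ are at least
\[
\|r\|^2+4,\qquad \|r\|^2-\tfrac14+2,\qquad \|r\|^2+4-(\tfrac12-2\rho)^2+1,
\]
respectively. All exceed $2F(\hat\beta)$, so $\hat\beta$ is a PSI$(k)$ minimum for every $k$. Its ratio is at least $(\|r\|^2+1)/2$. In both examples, let $\rho\to1$.
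\end{proof}

\subsection{Proof of Lemma~\ref{lem:split}}
\begin{proof}
\textbf{Part 1.)} Take a nice tree decomposition \cite[Chapter 7]{cygan}. It is rooted, each node has at most two children, and each bag has size at most $\omega$. Let $\mathrm{top}(j)$ be the highest node whose bag contains $j$. In a nice decomposition the map $j\mapsto\mathrm{top}(j)$ is injective. Mark the nodes $\mathrm{top}(j)$ for $j\in M$.

Put $h=\lfloor(k-\omega+1)/2\rfloor$, so that $h-\omega\ge\max\{1,(k-3\omega)/2\}$. We cut edges of the tree, working upward from the leaves. The \emph{load} of a node is the indicator that it is marked, plus a contribution from each child. A child contributes $\omega$ if the edge above it has been cut, and its own load otherwise. Whenever a non-root node has load at least $h$, we cut the edge above it. Each child contributes at most $h-1$, so every load is at most $2h-1\le k-\omega$.

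Suppose that $c$ edges are cut. They divide the tree into clusters $0,\dots,c$, where cluster $0$ contains the root. The clusters themselves form a rooted tree. The load at the highest node of a cluster is its number of marks plus $\omega$ times its number of child clusters. Summing over the non-root clusters gives $ch\le|M|+\omega c$, which is the required bound on $c$.

Let $Z_t$ be the intersection of the two bags at the cut edge above cluster $t$, with $Z_0=\emptyset$. Let $M_t$ be the set of $j\in M$ with $\mathrm{top}(j)$ in cluster $t$. Define
\[
\partial_t=Z_t\cup\bigcup_{t'\text{ child of }t}Z_{t'},\qquad W_t=M_t\cup\partial_t .
\]
These sets cover $M$, and the bound on the loads gives $|W_t|\le k$. Each cut edge touches two clusters, so $\sum_t|\partial_t|\le2\omega c$. Every element of $W_t$ occurs in a bag of cluster $t$. If it also occurs in another cluster, then it lies in both bags of a cut edge touching cluster $t$, and so it belongs to $\partial_t$.

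\textbf{Part 2.)} Let $\Theta=\Sigma^{-1}$. Let $D_t$ be the set of $j$ with $\mathrm{top}(j)$ in cluster $t$ or one of its descendants. Elements of $D_t$ occur only in bags of these clusters, and those bags are contained in the disjoint union $D_t\cup Z_t$. Hence $W_t\subseteq D_t\cup Z_t$, and all neighbors of $D_t$ in the dependency graph lie in $D_t\cup Z_t$.

We process the clusters upward. Each produces $\Delta_t$ and a remainder $\zeta_t$ supported in $Z_t$. Let $v_t$ be the restriction of $\Delta$ to $M_t$ plus the remainders of the children of $t$. It is supported in $W_t$. Let $g_t$ be the vector supported in $D_t$ for which $\Theta g_t$ agrees with $v_t$ on $D_t$; it exists because $\Theta_{D_tD_t}\succ0$. Set
\[
\Delta_t=\Theta g_t,\qquad\zeta_t=v_t-\Delta_t .
\]
Both $v_t$ and $\Delta_t$ vanish outside $D_t\cup Z_t$, and they agree on $D_t$. So $\zeta_t$ is supported in $Z_t$, and $\Delta_t$ is supported in $W_t$. Since $\zeta_0=0$, the remainders cancel and $\sum_t\Delta_t=\Delta$.

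Given two distinct clusters, label them $t,t'$ so that $t'$ is not a descendant of $t$. Then $W_{t'}\cap D_t=\emptyset$, and therefore $\Delta_{t'}^T\Sigma\Delta_t=\Delta_{t'}^Tg_t=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:robust}}
\begin{proof}
We may assume that $M=S\cup T$ is nonempty. Let $\hat\beta$ and $\beta$ be least squares fits on $S$ and $T$. Put $r=y-X\hat\beta$ and $\Delta=\beta-\hat\beta$, and apply Lemma~\ref{lem:split}.

Let $I_t=W_t\setminus\partial_t$. A coordinate in $I_t$ belongs to no other $W_{t'}$, so $\Delta_t=\Delta$ on $I_t$. Thus $\hat\beta+\Delta_t$ is supported in
\[
S_t=(S\setminus W_t)\cup(T\cap I_t)\cup\partial_t .
\]
Since $S\triangle S_t\subseteq W_t$, stability gives
\begin{equation}\label{eq:onestep}
-\delta\Lambda\le\Phi(S_t)-\Phi(S)\le-2\langle r,X\Delta_t\rangle+\|X\Delta_t\|^2+\Lambda(|S_t|-|S|).
\end{equation}
We have $|S_t|-|S|=|T\cap I_t|-|S\cap I_t|+|\partial_t\setminus S|$. The sets $I_t$ are disjoint, and together with the sets $\partial_t$ they cover $S$. Hence
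\[
\sum_t(|S_t|-|S|)\le|T|-|S|+\sum_t|\partial_t|\le|T|-|S|+2\omega c .
\]
By \eqref{eq:close} and orthogonality,
\[
\sum_t\|X\Delta_t\|^2\le\kappa\sum_t\Delta_t^T\Sigma\Delta_t=\kappa\,\Delta^T\Sigma\Delta\le\kappa\|X\Delta\|^2 .
\]
Also, $R(T)-R(S)=-2\langle r,X\Delta\rangle+\|X\Delta\|^2$. Summing \eqref{eq:onestep} over $t$ therefore yields
\[
\Phi(S)-\Phi(T)\le(\kappa-1)\|X\Delta\|^2+\Lambda\big(2\omega c+\delta(c+1)\big).
\]
The vector $X\Delta$ is the difference of the two residuals, so $\|X\Delta\|^2\le2R(S)+2R(T)$. Furthermore, $c\le2|M|/(k-3\omega)$, $c+1\le2|M|$ and $|M|\le|S|+|T|$. The right-hand side is thus at most $\theta(\Phi(S)+\Phi(T))$, and rearranging gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tw}}
\begin{proof}
\textbf{Part 1.)} Apply Theorem~\ref{thm:robust} with $\Sigma=X^TX$, $\kappa=1$, $\delta=0$ and $m=\max\{k,p\}$. Then $(1+\theta)/(1-\theta)=(k+\omega)/(k-7\omega)$.

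\textbf{Part 2.)} Let $p>\tau$. Choose $v_1,\dots,v_p$ in the span of $e_1,\dots,e_\tau\in\R^p$ so that any $\tau$ of them are independent. For $\eta>0$, set
\[
X_j=v_j\quad(j\le\tau),\qquad X_j=v_j+\eta^{\,p+1-j}e_j\quad(j>\tau),\qquad y=\sum_{j>\tau}e_j .
\]
The matrix $X$ is invertible. For $j>\tau$, row $j$ of $X^{-1}$ is a multiple of $e_j^T$. Since $(X^TX)^{-1}=X^{-1}X^{-T}$, no two indices above $\tau$ are adjacent. The bags $[\tau]\cup\{j\}$, arranged in a path, show that the treewidth is at most $\tau$.

We claim that, for every $S$,
\begin{equation}\label{eq:limit}
V(S)\to\max\{|S|-\tau,0\}\qquad\text{as }\eta\to0 .
\end{equation}
If $|S|\le\tau$, the columns of $X_S$ converge to independent vectors orthogonal to $y$, so $V(S)\to0$. Otherwise, let $S_0$ consist of the $\tau$ smallest elements of $S$. For $j\in S\setminus S_0$, write $v_j=\sum_{i\in S_0}\alpha_{ji}v_i$. Then
\[
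\eta^{-(p+1-j)}\Big(X_j-\sum_{i\in S_0}\alpha_{ji}X_i\Big)=e_j-\sum_{i\in S_0,\ i>\tau}\alpha_{ji}\,\eta^{\,j-i}e_i\ \longrightarrow\ e_j .
\]
So a basis of the span of $X_S$ converges to a basis of the span of $\{e_j:j\in[\tau]\cup(S\setminus S_0)\}$. This proves \eqref{eq:limit}.

Fix any $\Lambda>\max\{1-\tau/k,0\}$. By \eqref{eq:limit}, $0$ is an FSI$(k)$ minimum for small $\eta$. Its ratio to the optimum is at least $\Phi(\emptyset)/\Phi([p])=(p-\tau)/(\Lambda p)$. Let $p\to\infty$, and let $\Lambda$ decrease to $\max\{1-\tau/k,0\}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gauss}}
\begin{proof}
Put $\gamma=\varepsilon/100$ and $m=\max\{2s,k\}$. For a set $U$ of size $\min\{m,p\}$, the matrix $X_U\Sigma_{UU}^{-1/2}$ has independent standard normal entries. By \cite{ds}, its singular values lie within $\sqrt m+\gamma\sqrt n$ of $\sqrt n$, except with probability $2e^{-\gamma^2n/2}$.

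If $n\ge4m\log(ep)/\gamma^2$, a union bound shows that, with probability at least $1-2e^{-\gamma^2n/4}$,
\[
n(1-2\gamma)^2\,v^T\Sigma v\le\|Xv\|^2\le n(1+2\gamma)^2\,v^T\Sigma v\qquad\text{whenever }\|v\|_0\le m .
\]
This is \eqref{eq:close} for a multiple of $\Sigma$, with $\kappa\le1+\varepsilon/10$. Taking $\delta=0$, we get $\theta\le\varepsilon/3$, and so $(1+\theta)/(1-\theta)\le1+\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:univ}}
Let $\Theta=(X^TX)^{-1}$ and $x=X^Ty$. The Schur complement formula gives
\begin{equation}\label{eq:dual}
V(S)=x_S^T(X_S^TX_S)^{-1}x_S=\min\{a^T\Theta a:\ a_S=x_S\}.
\end{equation}
Conversely, any $\Theta\succ0$, any $x$, and any value $\|y\|^2\ge x^T\Theta x$ come from some instance. Indeed, append a zero row to $\Theta^{-1/2}$ to get $X$, and a suitable last entry to $\Theta^{1/2}x$ to get $y$.

We first show that linear constraints can be imposed by a quadratic penalty.

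\begin{lemma}\label{lem:penalty}
Let $\Theta\succ0$ be $m\times m$, let $x\in\R^m$, and let $\eta\in(0,1)$. Let $E$ be an integer $N\times m$ matrix of rank $m$. Let $P\succeq0$ be an integer matrix whose kernel is the range of $E$, and let $Q$ be symmetric with $E^TQE=\Theta$. Put $x'=Ex$ and
\[
V^*(S')=\min\{a^T\Theta a:\ (Ea)_{S'}=x'_{S'}\}.
\]
There is a number $K$ such that $\Theta'=Q+KP$ is positive definite and, for all $S'\subseteq[N]$,
\[
(1-\eta)V^*(S')\le\min\{z^T\Theta'z:\ z_{S'}=x'_{S'}\}\le V^*(S').
\]
For rational data, $K$ is computable in polynomial time.
\end{lemma}
\begin{proof}
The upper bound follows by taking $z=Ea$. For the lower bound, put $q(a)=a^T\Theta a$. Choose $L\ge1$ so that, for all $a$ and all $u$ orthogonal to the range of $E$,
\[
|u^TQEa|\le L\|u\|\sqrt{q(a)},\qquad|u^TQu|\le L\|u\|^2,\qquad\|u\|^2\le L\,u^TPu,
\]
and so that every consistent system $(Ea')_{S'}=u_{S'}$ has a solution with $q(a')\le L\|u\|^2$.

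Such an $L$ of polynomial bit length can be computed from norm bounds. The only point to check is a lower bound on the nonzero eigenvalues of $P$ and of the Gram matrices of row submatrices of $E$. The nonzero eigenvalues of an integer positive semidefinite matrix have a positive integer product, and each is at most the trace. Hence each is at least $(\text{trace})^{-N}$, and the traces here are at most $\tr P+\tr(E^TE)$.

Take $K=6L^3/\eta$, and write $z=Ea+u$ with $u$ orthogonal to the range of $E$. Then
\begin{align*}
z^T\Theta'z&\ge q(a)-2L\|u\|\sqrt{q(a)}+(K/L-L)\|u\|^2\\
&\ge(1-\eta/2)\,q(a)+(K/L-L-2L^2/\eta)\|u\|^2\\
&\ge(1-\eta/2)\,q(a)+(1+2/\eta)L\|u\|^2 .
\end{align*}
In particular, $\Theta'\succ0$. If $z_{S'}=x'_{S'}$, the system $(Ea')_{S'}=u_{S'}$ is solved by $x-a$, so it has a solution $a'$ with $q(a')\le L\|u\|^2$. The vector $a+a'$ is feasible for $V^*(S')$, and hence
\[
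V^*(S')\le q(a+a')\le(1+\eta/2)\,q(a)+(1+2/\eta)L\|u\|^2 .
\]
The lower bound follows, since $(1-\eta)(1+\eta/2)\le1-\eta/2$.
\end{proof}
Note that $x'^T\Theta'x'=x^T\Theta x$. Thus $(\Theta',x')$ can be realized by an instance with the same $\|y\|$.

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
We apply Lemma~\ref{lem:penalty} twice, with $\eta=\varepsilon/2$.

\textbf{Step 1: A planar graph.} Let $\Gamma$ have vertices $\mu_{ij}$ for $0\le i,j\le m$ and $\nu_{ij}$ for $0\le i,j<m$. Its edges are those of the triangles $\{\nu_{ij},\mu_{il},\mu_{i+1,l}\}$ with $l\in\{j,j+1\}$. For $a\in\R^m$, put $a_0=0$ and define
\[
(Ea)(\mu_{ij})=a_i-a_j,\qquad(Ea)(\nu_{ij})=a_i-a_{i+1}.
\]
Since $(Ea)(\mu_{i0})=a_i$, the matrix $E$ has rank $m$. Define $P$ and $Q$ by
\begin{align*}
z^TPz&=\sum_{i=0}^m z(\mu_{ii})^2+\sum_{0\le i,j<m}\ \sum_{l\in\{j,j+1\}}\big(z(\mu_{il})-z(\mu_{i+1,l})-z(\nu_{ij})\big)^2,\\
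z^TQz&=\sum_{i=1}^m\Big(\sum_{j=1}^m\Theta_{ij}\Big)z(\mu_{i0})^2-\sum_{1\le i<j\le m}\Theta_{ij}\,z(\mu_{ij})^2 .
\end{align*}
Expanding the squares shows that $E^TQE=\Theta$ and $PE=0$.

Conversely, suppose that $Pz=0$, and set $a_i=z(\mu_{i0})$, so that $a_0=0$. The difference $z(\mu_{il})-z(\mu_{i+1,l})$ does not depend on $l$. It therefore equals $a_i-a_{i+1}$, as does $z(\nu_{ij})$. Hence $z(\mu_{il})-a_i$ does not depend on $i$, and taking $i=l$ shows that it equals $-a_l$. So $z=Ea$.

The matrix $Q$ is diagonal, and the off-diagonal entries of $P$ lie on edges of $\Gamma$. Lemma~\ref{lem:penalty} thus produces an instance whose dependency graph is a subgraph of $\Gamma$. By \eqref{eq:dual}, the function $V^*$ has two properties:
\begin{itemize}[leftmargin=*]
\item For $S\subseteq[m]$, we have $V^*(\{\mu_{i0}:i\in S\})=V(S)$.
\item For any $S'$, let $S\subseteq[m]$ index the variables that occur in $(Ea)_{S'}$. Then $|S|\le2|S'|$. The condition $a_S=x_S$ implies $(Ea)_{S'}=x'_{S'}$, so $V^*(S')\le V(S)$.
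\end{itemize}

\textbf{Step 2: Passing to $G$.} The graph $\Gamma$ is a minor of the grid on $\{0,\dots,2m+1\}^2$, with branch sets
\[
\mu_{ij}\mapsto\{(2i,2j),(2i+1,2j)\},\qquad\nu_{ij}\mapsto\{(2i+1,2j+1),(2i+2,2j+1)\}.
\]
So $G$ has disjoint connected branch sets, one for each vertex of $\Gamma$, with an edge of $G$ representing each edge of $\Gamma$.

Apply Lemma~\ref{lem:penalty} to the instance from Step 1, with the following matrices. The matrix $E$ copies each coordinate to its branch set and puts zero on the remaining vertices. The form $z^TPz$ is the sum of $(z_u-z_v)^2$ over edges inside branch sets, plus the sum of $z_u^2$ over the remaining vertices. The matrix $Q$ places each diagonal entry of the inverse Gram matrix from Step 1 at one vertex of the corresponding branch set, and each off-diagonal entry on the representing edge.

The hypotheses of the lemma hold, and the resulting dependency graph is a subgraph of $G$. Here $V^*(S')$ is the value of $V$, in the instance from Step 1, at the set of vertices of $\Gamma$ whose branch sets meet $S'$.

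Write $V'=\|y\|^2-R'$ for the final instance. Combining the two steps, each $S$ has an $S'$ of the same size with $V'(S')\ge(1-\eta)^2V(S)\ge V(S)-\varepsilon\|y\|^2$. Each $S'$ has an $S$ with $|S|\le2|S'|$ and $V'(S')\le V(S)$. These are the two claims, and both steps take polynomial time.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dich}}
\begin{proof}
Fix $\Lambda\in(0,1)$. Use the construction behind \eqref{eq:limit} with $\tau=2k$ and $m=2k+1$ columns. For small $\eta$ it gives an instance with $\|y\|=1$, $R([m])=0$, and $V(S)\le\Lambda$ whenever $|S|\le2k$.

Apply Theorem~\ref{thm:univ} with $\varepsilon=\Lambda$; note that $2m+2=4k+4$. By its second property, $V'(S')\le\Lambda$ whenever $|S'|\le k$. So $0$ is an FSI$(k)$ minimum of the new instance, with $2F(0)=1$. By the first property, $2\min F\le(m+1)\Lambda$. Letting $\Lambda\to0$ shows that the gap is infinite.

The grid minor theorem \cite{rs} states that, for each $g$, every graph of sufficiently large treewidth has a $g\times g$ grid minor. This gives the second alternative. The first follows from Theorem~\ref{thm:tw}.
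\end{proof}

\subsection{Proof of Theorem~\ref{thm:ws}}
\begin{proof}[Proof of the upper bound]
Rescale $y$ so that $\Lambda=1$, and rescale the columns so that $\Theta$ is diagonally dominant. Let $S$ be $(2,\delta)$-stable and let $T$ be any set. Put $A=S\setminus T$ and $B=T\setminus S$.

Discard the columns outside $S\cup T$. Replace $y$ and the columns in $A\cup B$ by their residuals after regression on $X_{S\cap T}$, and then project $y$ onto the span of these new columns. The new inverse Gram matrix is a principal submatrix of a Schur complement of $\Theta$, so it is diagonally dominant \cite{cm}. The values of $\Phi$ on all sets between $S\cap T$ and $S\cup T$ decrease by the same nonnegative constant. It therefore suffices to prove
\[
(1-\delta)\Phi(A)\le\varphi^2\Phi(B)
\]
when $[p]$ is the disjoint union of $A$ and $B$, the set $A$ is $(2,\delta)$-stable, and $y=Xb$ for some $b$.

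For $i\ne j$, write $w_{ij}=|\Theta_{ij}|$ and $g_{ij}=e_i+\sign(\Theta_{ij})e_j$. Put $d_i=\Theta_{ii}$. Let $K=(\Theta_{BB})^{-1}$, which is the Gram matrix of the residuals of $X_B$ after regression on $X_A$. Define
\[
\ell=\sum_{i\in A}\sum_{j\in B}w_{ij}K_{jj}.
\]

\textbf{Step 1: Additions.} Let $r$ be the residual of $y$ on $X_A$, and let $u=X_B^Tr$. Since $r$ lies in the span of $X$ and $X_A^Tr=0$, we have $R(A)=u^T\Theta_{BB}u$. If $g\in\R^B$ has support $J$ of size one or two, then stability gives
\[
(g^Tu)^2\le\big(R(A)-R(A\cup J)\big)\,g^TKg\le\frac{|J|}{1-\delta}\,g^TKg .
\]
By diagonal dominance,
\[
\Theta_{BB}=\sum_{j<l\in B}w_{jl}\,g_{jl}g_{jl}^T+\sum_{j\in B}\sigma_je_je_j^T,\qquad\text{where }\sigma_j\ge\sum_{i\in A}w_{ij}.
\]
The identity $\tr(\Theta_{BB}K)=|B|$, a form of Foster's theorem on effective resistances \cite{foster}, now reads
\[
\sum_{j<l\in B}w_{jl}\,g_{jl}^TKg_{jl}+\sum_{j\in B}\sigma_jK_{jj}=|B| .
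\]
The first sum is nonnegative and the second is at least $\ell$. Applying the bound on $(g^Tu)^2$ to each term of $u^T\Theta_{BB}u$, we obtain
\begin{equation}\label{eq:add}
(1-\delta)R(A)\le2|B|-\ell\qquad\text{and}\qquad\ell\le|B| .
\end{equation}

\textbf{Step 2: Deletions and exchanges.} We show that, for each $i\in A$,
\begin{equation}\label{eq:swap}
\sqrt{(1-\delta)d_i}\le|b_i|+\sum_{j\in B}w_{ij}\sqrt{K_{jj}} .
\end{equation}
Let $\Pi$ be the projection onto the orthogonal complement of the span of $X_{A\setminus\{i\}}$. Put $s=|\langle y,\Pi X_i\rangle|/\|\Pi X_i\|$, so that $s^2=R(A\setminus\{i\})-R(A)$. Stability under deleting $i$ gives $s^2\ge1-\delta$. Stability under exchanging $i$ for $j\in B$ gives
\[
\langle y,\Pi X_j\rangle^2\le(s^2+\delta)\|\Pi X_j\|^2\le\frac{s^2}{1-\delta}\|\Pi X_j\|^2 .
\]
The distance from $X_i$ to the span of all other columns is $1/\sqrt{d_i}$. Hence $\alpha:=\sqrt{d_i}\,\|\Pi X_i\|\ge1$. Computing the Gram determinant of $\Pi X_i$ and $\Pi X_j$ in both orders gives
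\[
\|\Pi X_i\|^2K_{jj}=\|\Pi X_j\|^2\,\mathrm{dist}\big(X_i,\ \mathrm{span}\,X_{(A\setminus\{i\})\cup\{j\}}\big)^2\ge\|\Pi X_j\|^2/d_i .
\]
Thus $\|\Pi X_j\|\le\alpha\sqrt{K_{jj}}$.

The vector $X\Theta e_i$ is orthogonal to every column except $X_i$. It is therefore fixed by $\Pi$, and equals $d_i\Pi X_i+\sum_{j\in B}\Theta_{ij}\Pi X_j$. Its inner product with $y$ is $b_i$. By the triangle inequality,
\[
|b_i|\ge\frac{s\alpha}{\sqrt{1-\delta}}\Big(\sqrt{(1-\delta)d_i}-\sum_{j\in B}w_{ij}\sqrt{K_{jj}}\Big).
\]
If the bracket is negative, \eqref{eq:swap} is immediate. Otherwise it follows because the factor in front is at least one.

\textbf{Step 3: Summation.} Let $r^*$ be the residual of $y$ on $X_B$, and let $v=X^Tr^*$, which vanishes on $B$. Since $r^*=X\Theta v$ and $y-r^*$ lies in the span of $X_B$, we have $b_i=(\Theta v)_i$ for $i\in A$. With $t_i=d_i-\sum_{l\ne i}w_{il}\ge0$, this gives
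\begin{align*}
b_i&=\sum_{l\in A\setminus\{i\}}w_{il}\,g_{il}^Tv+t_iv_i+\sum_{j\in B}w_{ij}v_i,\\
R(B)=v^T\Theta v&=\sum_{i<l\in A}w_{il}(g_{il}^Tv)^2+\sum_{i\in A}t_iv_i^2+\sum_{i\in A}\sum_{j\in B}w_{ij}v_i^2 .
\end{align*}
The weights in the first line sum to $d_i$. So \eqref{eq:swap} and the Cauchy--Schwarz inequality imply
\[
1-\delta\le\sum_{l\in A\setminus\{i\}}w_{il}(g_{il}^Tv)^2+t_iv_i^2+\sum_{j\in B}w_{ij}\big(|v_i|+\sqrt{K_{jj}}\big)^2 .
\]
Since $\varphi^{-2}+\varphi^{-1}=1$, we have $(|v_i|+\sqrt{K_{jj}})^2\le\varphi^2v_i^2+\varphi K_{jj}$. Now sum over $i\in A$. Each pair within $A$ is counted twice, and $2\le\varphi^2$, so
\[
(1-\delta)|A|\le\varphi^2R(B)+\varphi\ell .
\]
Adding \eqref{eq:add}, we conclude that
\[
(1-\delta)\Phi(A)\le\varphi^2R(B)+2|B|+(\varphi-1)\ell\le\varphi^2R(B)+(1+\varphi)|B|=\varphi^2\Phi(B).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound]
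Partition $[p]$ into nonempty sets $A$ and $B$ with $|B|>k$, and let $\mathbf 1_D$ denote the indicator vector of $D$. For $0<\gamma<(|A||B|)^{-1/2}$, the matrix
\[
\Theta=I-\gamma(\mathbf 1_A\mathbf 1_B^T+\mathbf 1_B\mathbf 1_A^T)
\]
is positive definite, and $X=\Theta^{-1/2}$ is attractive. Take $\Lambda=1$ and $y=Xb$, where $b=\xi\mathbf 1_A+\mathbf 1_B$ and $\xi=1-\gamma(|B|-k)$.

If $S$ has complement $D$, then $R(S)=b_D^T(\Theta_{DD})^{-1}b_D$. Hence $\Phi(A)=p$ and $\Phi(B)=\xi^2|A|+|B|$. Now let $S$ be any set with $|S\cap B|\le k$. Since $|D\cap B|\ge|B|-k$,
\[
R(S)\ge2b^T\mathbf 1_D-\mathbf 1_D^T\Theta\mathbf 1_D=|D\cap B|+|D\cap A|\big(2\xi-1+2\gamma|D\cap B|\big)\ge|D| .
\]
So $\Phi(S)\ge p=\Phi(A)$. In particular, the least squares fit on $A$ has no zero coefficient in $A$, and it is an FSI$(k)$ minimum.

Let $p\to\infty$ with $|B|/|A|\to\varphi^{-2}$ and $\gamma\sqrt{|A||B|}\to1$. Then $\xi\to1-\varphi^{-1}=\varphi^{-2}$, and
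\[
\frac{\Phi(A)}{\Phi(B)}\to\frac{1+\varphi^{-2}}{\varphi^{-4}+\varphi^{-2}}=\varphi^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}
\begin{proof}
The full set minimizes $R$, so $\Phi([p])-\min\Phi\le\Lambda p$. Each move gains more than $\delta\Lambda$, so there are at most $p/\delta$ moves. The final set $S$ is $(k,\delta)$-stable, and the output satisfies $2F\le\Phi(S)$.

\textbf{Part 1.)} Apply Theorem~\ref{thm:robust} with $\Sigma=X^TX$ and $\kappa=1$. The stated parameters give $\theta\le\varepsilon/3$, and hence a factor of at most $1+\varepsilon$. Each search for a move examines at most $(p+1)^k$ sets.

\textbf{Part 2.)} The guarantee follows from Theorem~\ref{thm:ws}. For hardness, we use the fact that maximum independent set in cubic graphs has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$ \cite{ak}.

Let $N$ be the adjacency matrix of a cubic graph on $[p]$, and let $\alpha\ge p/4$ be its independence number. For rational $\eta\in(0,1/6]$, take the attractive design with $\Theta=I-\eta N$, together with $y=X\mathbf 1$ and $\Lambda=1+\eta$. Let $D$ be the complement of $S$, and let $e(D)$ be the number of edges inside $D$. Expanding $R(S)=\mathbf 1^T(I-\eta N_{DD})^{-1}\mathbf 1$ in powers of $\eta$ gives
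\[
0\le\Phi(S)-\big[(1+\eta)p-\eta(|D|-2e(D))\big]\le\frac{9\eta^2p}{1-3\eta}\le18\eta^2p .
\]
Taking $D$ to be a maximum independent set shows that $\min\Phi\le(1+\eta)p-\eta\alpha+18\eta^2p\le2p$. So a $(1+\eta^2)$-approximate solution has $|D|-2e(D)\ge\alpha-20\eta p\ge(1-80\eta)\alpha$. Deleting one endpoint of each edge inside $D$ leaves an independent set of at least this size. As $\eta$ is arbitrary, an approximation scheme for Problem~\eqref{eq:main} would give one for independent set.

\textbf{Part 3.)} We use the following result \cite{bglr,abss}. For every integer $c>1$ it is NP-hard, given a set system and an integer $K$, to distinguish between two cases: some $K$ of the sets partition the ground set, or every cover uses at least $cK$ sets.

Put $\Lambda=1/(cK)$. Let $X$ be the incidence matrix of elements against sets, with the rows $\Lambda I$ appended to make the columns independent. Let $y$ equal one on the element rows and zero on the appended rows. In the first case, $\min\Phi\le\Lambda^2K+\Lambda K\le2/c$. In the second case, every $S$ either misses an element, so that $R(S)\ge1$, or has $\Lambda|S|\ge1$. Hence $\min\Phi\ge1$.

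A minor-closed family with unbounded treewidth contains every grid \cite{rs}. Apply Theorem~\ref{thm:univ} with $G$ a grid and $\varepsilon=1/(c\|y\|^2)$, keeping the same $\Lambda$. The new minimum of $\Phi$ is at most $3/c$ in the first case and at least $1/2$ in the second. Approximation within any factor below $c/6$ is therefore NP-hard, and $c$ is arbitrary.
\end{proof}

\end{document}
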